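# Tight Bounds for Learning Bundle Values under Realistic Pricing Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many interactions a seller needs to learn what bundles are worth to a buyer with concave utility, when prices must stay in a box and only purchases are observed. For a fixed number $n\ge3$ of goods, a deterministic seller needs $\Theta(m^{1-2/n}/\epsilon)$ interactions to value $m\le\epsilon^{-n/2}$ bundles to accuracy $\epsilon$. Two goods form a critical case. There, valuing every bundle takes $\Theta(\epsilon^{-1}\log^2(1/\epsilon))$ interactions deterministically and $\Theta(\epsilon^{-1}(\log\log(1/\epsilon))^2)$ with randomization. These bounds show how far the value learning step of Saharoy and Tulabandhula can be improved.

## 1 Introduction

A seller who posts prices sees what a buyer purchases, but not what the purchase is worth to the buyer. Many methods for estimating a buyer model need this second quantity. It has to be reconstructed from purchases, often using only a narrow range of permitted prices.

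Saharoy and Tulabandhula [2018] give a procedure, LearnValue, for this purpose. Given a bundle, it moves the prices in small steps inside a box and integrates the observed demand along the way. It uses no parametric information about the utility. Its stated cost for accuracy $\tau$ is $T=50\gamma_2\mu_2/(\tau-R^2\gamma_2)$ interactions. Here $R$ and $\gamma_2$ bound the radii of the price set and the bundle set, and $\mu_2$ grows as the buyer's tie-breaking term becomes small. Their ellipsoid algorithm calls the procedure for $t$ bundles and is charged $t\cdot T$ interactions.

In this paper we ask how much of this product is necessary. Price paths for different bundles can share their initial parts, so the seller can integrate demand over a tree. The seller must then choose the tree and the spacing of prices on each branch. We find a choice that is optimal up to a constant factor among all deterministic strategies, for every fixed number of goods and every number of bundles.

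### Our Technical Contribution

1. We prove matching upper and lower bounds on the number of interactions (Theorems 9 and 10). The orders for fixed $n\geq 2$ are given below. Our algorithms work for arbitrarily small $\epsilon$, and their cost does not depend on the tie-breaking term.

| Goods | $m\le\epsilon^{-n/2}$ bundles, deterministic | All bundles, deterministic | All bundles, randomized |
|---|---|---|---|
| $n=2$ | $\epsilon^{-1}\log^2(2m)$ | $\epsilon^{-1}\log^2(1/\epsilon)$ | $\epsilon^{-1}(\log\log(1/\epsilon))^2$ |
| $n\ge3$ | $\epsilon^{-1}m^{1-2/n}$ | $\epsilon^{-n/2}$ | $\epsilon^{-n/2}$ |

2. We show that sharing stops helping when there are many goods (Proposition 11). For $m+1\le e^{n/8}$ and small $\epsilon$, some lists of $m$ bundles cost a deterministic seller $m$ times as much as one bundle, up to an absolute constant.

The lower bounds apply to the task that LearnValue performs, in which the utility is an arbitrary concave function. They do not rule out faster methods that exploit a known model with few coefficients.

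### Comparison With Previous Work

Roth et al. [2016] use purchases as gradients of a dual function in order to induce a target bundle, and LearnValue builds on this. For indivisible goods and unrestricted prices, Blumrosen and Nisan [2009] simulate a value query by binary searches for marginal values. For one divisible good, finding a value amounts to integrating a monotone function. This takes $\Theta(1/\epsilon)$ evaluations deterministically [Kiefer, 1957] and $\Theta(\epsilon^{-2/3})$ with randomization [Novak, 1992]. Our Lemma 2 restates these two quadrature methods.

If function values are observed along with gradients, valuing all bundles becomes polyhedral approximation of a convex function. The optimal number of pieces is of order $\epsilon^{-n/2}$ [Dudley, 1974]. Adaptive sandwich algorithms for this problem are analyzed in [Rote, 1992; Lotov et al., 2004]. Our Algorithm 2 is of that kind, with the step of Kelley [1960]. A separate quadrature for each of its requests would cost $O(\epsilon^{-1-n/2})$ in total, while the usual packing argument gives only $\Omega(\epsilon^{-n/2})$. We know of no earlier work that closes this gap or determines the dependence on $m$.

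Our hard buyers use the chain construction of Rockafellar [1966] and Afriat [1967]. Their analysis leads to networks in which a link costs its length times the square root of its flow, a case of branched transport [Gilbert, 1967; Xia, 2003]. The usefulness of hierarchical networks and the criticality of the square root in the plane are known there [Xia, 2003; Aldous, 2008]. Wolansky [2009; 2019] relates point allocations and transport costs to optimal networks. We prove the network estimate that we need directly.

## 2 Realistic Prices

We use the price restrictions of Saharoy and Tulabandhula [2018].

**Definition 1.** A *realistic price set* is a box
$$\mathcal P=\prod_{i=1}^n[p_i^0-\delta_i,\;p_i^0+\delta_i]\subseteq\mathbb R^n_+,\qquad \delta_i>0 .$$

We choose the unit of money so that every $\delta_i\le1/2$, and write $\delta=\min_i\delta_i$. All norms are Euclidean.

## 3 Buyer Model

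The feasible bundles form a known compact convex set $C\subseteq[0,1]^n$. In one interaction, the seller posts $p\in\mathcal P$ and observes
$$x^*(p)=\arg\max_{x\in C}\;U'(x)-p^Tx,\qquad U'=U+r,\qquad r(x)=\frac4\mu\sum_{i=1}^n\sqrt{x_i}.$$
The term $r$, with $\mu>0$, makes the maximizer unique. Define the buyer's *surplus*, the dual function of a bundle $\widehat x\in C$, and the *value* of that bundle by
$$V(p)=\max_{x\in C}U'(x)-p^Tx,\qquad g_{\widehat x}(p)=V(p)+p^T\widehat x,\qquad W(\widehat x)=\min_{p\in\mathcal P}g_{\widehat x}(p).$$
The number $W(\widehat x)$ is the quantity R-OPT that LearnValue estimates. We have $W\ge U'$ on $C$, with equality at every bundle induced by a realistic price.

Optimality of the purchases at $p$ and $q$ gives
$$(p-q)^Tx^*(p)\;\le\;V(q)-V(p)\;\le\;(p-q)^Tx^*(q).\tag{1}$$
In particular, $\widehat x-x^*(p)$ is a subgradient of the convex function $g_{\widehat x}$ at $p$.

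**Assumptions:** The unknown function $U$ is concave, non-negative, non-decreasing and Hölder continuous on $[0,1]^n$. Purchases do not reveal an additive constant in $U$. As in the guarantee for LearnValue, the seller is therefore given $V(p_1)$ at one fixed reference price $p_1\in\mathcal P$. We count interactions and do not charge for computation.

**The task:** To *value $m$ bundles* is to report $W(\widehat x)$ within $\epsilon$ for each of $m$ requested bundles. Our algorithms allow the requests to arrive online and adaptively. Our lower bounds hold even for a list announced in advance.

To *value all bundles*, written $m=\infty$, is to output a function within $\epsilon$ of $W$ everywhere on $C$. A randomized seller must respect its interaction bound on every run, and must succeed with probability at least $2/3$ for every buyer.

**Notation:** For an integer $J\ge0$ and a real $m\ge1$, let
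$$S_J=\sum_{j=0}^J2^{j(n-2)/2},\qquad \Psi(m)=S_{\lfloor(\log_2m)/n\rfloor}^2 .$$
For fixed $n$, the function $\Psi(m)$ has order $1$ if $n=1$, order $\log^2(2m)$ if $n=2$, and order $m^{1-2/n}$ if $n\ge3$. In every case $m^{1-2/n}=O(\Psi(m))$. Changing $m$ by a constant factor changes $\Psi(m)$ by at most a constant factor.

### 3.1 The Learning Algorithm

**Overview:** We first estimate the surplus at a sequence of requested prices, by linking each new price to an earlier one and integrating demand along the link. We then choose the requests so that they determine the values of bundles. Implied constants in this subsection depend only on $n$.

**Integrating demand along a segment:** Write
$$A(p,q)=(p-q)^T\big(x^*(q)-x^*(p)\big)\ge0$$
for the gap between the two bounds in (1).

**Lemma 2** (after Kiefer [1957] and Novak [1992])**.** *Suppose $x^*(p)$ and $x^*(q)$ are known. Let $A=A(p,q)$ and $\alpha>0$. Then $V(q)-V(p)$ can be estimated within $\alpha$*

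*(a) deterministically, with at most $A/\alpha$ further interactions;*

*(b) with probability at least $1-2e^{-\Lambda}$, with $O(1+\Lambda^{1/3}(A/\alpha)^{2/3})$ further interactions, for any $\Lambda\geq 1$.*

*Proof.* Let $\varphi(s)=(p-q)^Tx^*(p+s(q-p))$. By (1), $\varphi$ is non-decreasing and $V(q)-V(p)=\int_0^1\varphi$. Also $\varphi(1)-\varphi(0)=A$, so we may assume $A>0$.

For (a), the left Riemann sum with $k=\lceil A/\alpha\rceil$ equal steps has error at most $A/k$. It uses $k-1$ new prices.

For (b), fix an integer $k\geq1$. Starting from $[0,1]$, bisect any interval whose length times the increment of $\varphi$ across it exceeds $A/k^2$. At depth $i$, at most $\min(2^i,k^22^{-i})$ intervals are bisected. Hence there are at most $4k$ bisections and at most $5k$ final intervals.

Estimate the integral on each final interval from one uniformly random point. The errors are independent and centered, and each has range at most $A/k^2$. By Hoeffding's inequality, the failure probability is at most $2\exp(-2\alpha^2k^3/(5A^2))$. Take $k=\lceil(5\Lambda A^2/(2\alpha^2))^{1/3}\rceil$. ∎

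**Sharing segments between requests:** Nearby prices can induce distant bundles when $\mu$ is large. We therefore group prices by $z(p)=p-x^*(p)$, the parametrization of Minty [1962]. For all vectors $p,q,x,y$,
$$4(p-q)^T(y-x)\le\|(p-x)-(q-y)\|^2.\tag{2}$$
The set $\mathcal P-C$ lies in a cube $Z$ of side $2$. Take nested dyadic partitions of $Z$, with $2^{jn}$ cells of side $2^{1-j}$ at level $j$. If $z(p)$ and $z(q)$ share a level-$j$ cell, then (2) gives
$$A(p,q)\le n4^{-j}.\tag{3}$$

> **Algorithm 1: LearnSurplus$(M,\eta)$**
>
> Set $J=\lfloor(\log_2M)/n\rfloor$ and $\eta_j=\eta\,2^{j(n-2)/2}/S_J$ for $0\le j\le J$. Post $p_1$ and store it with its known surplus. For each requested price $p$:
>
> 1. Post $p$ and compute $z(p)$.
> 2. Find the largest $j\le J$ such that the level-$j$ cell of $z(p)$ contains $z(q)$ for a stored price $q$. Take the earliest such $q$, and call $(p,q)$ a *link of level $j$*.
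> 3. Estimate $V(p)-V(q)$ within $\eta_j$ by Lemma 2(a), and add the stored estimate of $V(q)$.
> 4. Report the result and store it with $p$.

**Lemma 3.** *LearnSurplus answers up to $M$ adaptive requests, each within $\eta$, using at most $1+M+n2^n\Psi(M)/\eta$ interactions.*

*If $n=2$, $M$ is large and $\eta=\Theta(1/M)$, a randomized variant uses $O(M(\log\log M)^2)$ interactions. All its answers are within $\eta$ with probability at least $2/3$.*

*Proof.* Consider a link $(p,q)$ of level $j$. The price $q$ was the first to be stored in its level-$j$ cell. Thus either $q=p_1$ or the link made for $q$ has level below $j$. The path from $p$ to $p_1$ therefore uses each level at most once, and its error is at most $\sum_j\eta_j=\eta$.

There are at most $2^{(j+1)n}$ links of level $j$. For $j<J$, this holds because $p$ is the first price in its level-$(j+1)$ cell. For $j=J$, it holds because $M<2^{(J+1)n}$. By (3), Step 3 costs at most
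$$\sum_{j=0}^J2^{(j+1)n}\,\frac{n4^{-j}}{\eta_j}=\frac{n2^nS_J^2}{\eta}$$
interactions in total. This proves the first claim.

For the randomized variant, put $\Lambda=\ln(6M)$ and $H=\lceil\log_4\Lambda\rceil$. On the levels $j>J-H$, use Lemma 2(a) with $\eta_j=\eta/(2H)$. These levels cost at most $16H^2/\eta$ in total.

On level $j=J-H-i$, where $i\ge0$, use Lemma 2(b) with $\eta_j=2^{-i/2}\eta/7$. The tolerances of all levels still sum to at most $\eta$. Since $4^J\eta=\Theta(1)$ and $\Lambda\le4^H\le4\Lambda$, a link at this level has $A/\eta_j=O(\Lambda2^{5i/2})$. It therefore costs $O(\Lambda2^{5i/3})$.

The level has at most $4^{1-i}M/\Lambda$ links, so its cost is $O(M2^{-i/3})$. These costs sum to $O(M)$. Conditionally on the past, each link fails with probability at most $1/(3M)$, and a union bound completes the proof. ∎

**Valuing all bundles:** Suppose we hold prices $p_s$, purchases $x_s=x^*(p_s)$ and estimates $v_s$ with $|v_s-V(p_s)|\le\eta$. Define
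$$L(p)=\max_s\big\{v_s-\eta+(p_s-p)^Tx_s\big\},$$
$$\underline W(x)=\min_{p\in\mathcal P}\big\{L(p)+p^Tx\big\},\qquad \overline W(x)=\min_s\big\{v_s+\eta+p_s^Tx\big\}.$$
By (1), $L\le V$. Hence $\underline W\le W\le\overline W$.

> **Algorithm 2: LearnAll$(\eta)$**
>
> 1. Start LearnSurplus$(M,\eta)$ with $M=2\lceil\sqrt{n/\eta}\,\rceil^n$. Initialize the three functions above from $p_1$.
> 2. While some $\widehat x\in C$ has $\overline W(\widehat x)-\underline W(\widehat x)>9\eta$, request the surplus at a minimizer of $L(p)+p^T\widehat x$ over $\mathcal P$, and update the functions.
> 3. Return $L$ and $\underline W$.

**Lemma 4.** *If the answers of LearnSurplus are within $\eta$, then LearnAll stops after at most $M$ requests. At that point $W-\underline W\le9\eta$ on $C$ and $V-L\le9\eta$ on $\mathcal P$.*

*Proof.* Let $p_t$ be requested for the bundle $\widehat x_t$, and write $g_t=g_{\widehat x_t}$. Here $L,\underline W,\overline W$ denote the functions just before that request. Give the request type I if $V(p_t)>L(p_t)+3\eta$, and type II otherwise.

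If $t$ has type I, then for every $s<t$,
$$V(p_t)>V(p_s)+(p_s-p_t)^Tx_s+\eta .$$
By (1), $A(p_s,p_t)>\eta$. By (2), the points $z(p_t)$ of type I requests are pairwise more than $2\sqrt\eta$ apart.

If $t$ has type II, then $g_t(p_t)\le\underline W(\widehat x_t)+3\eta\le\min_{\mathcal P}g_t+3\eta$. For every $s<t$,
$$g_t(p_s)\ge\overline W(\widehat x_t)-2\eta>\underline W(\widehat x_t)+7\eta\ge g_t(p_t)+4\eta .$$
If $s$ also has type II, then $g_s(p_t)\ge g_s(p_s)-3\eta$. Adding the last two inequalities gives $(p_s-p_t)^T(\widehat x_t-\widehat x_s)>\eta$. By (2), the points $p_t-\widehat x_t$ of type II requests are also pairwise more than $2\sqrt\eta$ apart.

The cube $Z$ is covered by $M/2$ cubes of diameter at most $2\sqrt\eta$, so each type occurs at most $M/2$ times. The argument for a request uses only earlier answers, so request number $M+1$ is never made.

The bound on $W-\underline W$ follows from the stopping rule. Finally, for $p\in\mathcal P$ and $x=x^*(p)$,
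$$V(p)+p^Tx=W(x)\le\underline W(x)+9\eta\le L(p)+p^Tx+9\eta .\qquad∎$$

**Finding a price for a specific bundle:** For a short list of bundles, we run LearnAll at a coarse accuracy and then refine each answer. The refinement is the center of gravity method. Since function values are not observed, we finish it with an accuracy certificate in the sense of Nemirovski et al. [2010].

**Lemma 5.** *Let $g=g_{\widehat x}$ and $\alpha,\omega>0$. Suppose a known convex body $K\subseteq\mathcal P$ contains a minimizer of $g$ over $\mathcal P$, and $g\le W(\widehat x)+\omega$ on $K$. Then $k=\lceil3n\ln(1+\omega/\alpha)\rceil$ interactions suffice to find $\bar q\in K$ with $g(\bar q)\le W(\widehat x)+\alpha$.*

*Proof.* Start with $K_1=K$. Post the centroid $q_i$ of $K_i$, and let $u_i=\widehat x-x^*(q_i)$. If $u_i=0$, return $q_i$. Otherwise set
$$K_{i+1}=\{p\in K_i:u_i^T(q_i-p)\ge0\}.$$
A hyperplane through the centroid of a convex body leaves at least a $1/e$ fraction of the volume on each side [Grünbaum, 1960]. With $\theta=\alpha/(\alpha+\omega)$, it follows that $\operatorname{vol}K_{k+1}<\theta^n\operatorname{vol}K$.

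Every $p'\in K$ satisfies $u_i^T(q_i-p')\ge g(q_i)-g(p')\ge-\omega$. If some $p\in K$ had $u_i^T(q_i-p)\ge\alpha$ for all $i$, then $(1-\theta)p+\theta K$ would lie in $K_{k+1}$. This contradicts the volume bound.

By the minimax theorem, there are therefore convex weights $\lambda_i$ with $\sum_i\lambda_iu_i^T(q_i-p)\le\alpha$ for all $p\in K$. The seller can find them from the observations. For $\bar q=\sum_i\lambda_iq_i$, convexity gives $g(\bar q)-g(p)\le\alpha$ for all $p\in K$. ∎

**Theorem 6.** *Let $\mu>0$, $0<\epsilon\le1$, $1\le m\le\infty$ and $\bar m=\min(m,\epsilon^{-n/2})$. Without knowing $\mu$, a deterministic seller can value $m$ bundles in $O(\Psi(\bar m)/\epsilon)$ interactions. For $n=2$ and small $\epsilon$, a randomized seller can value all bundles in $O(\epsilon^{-1}(\log\log(1/\epsilon))^2)$ interactions.*

*Proof.* For $\eta\le1$, Lemmas 3 and 4 show that LearnAll$(\eta)$ costs $O(\Psi(\eta^{-n/2})/\eta)$. Taking $\eta=\epsilon/9$ settles the case $m>\epsilon^{-n/2}$. For the randomized claim, use the randomized LearnSurplus and stop after at most $M$ requests on every run.

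Now let $m\le\epsilon^{-n/2}$. Run LearnAll with $\eta=m^{-2/n}\ge\epsilon$, at cost $O(\Psi(m)/\epsilon)$. For a requested bundle $\widehat x$, put
$$K=\{p\in\mathcal P:L(p)+p^T\widehat x\le\underline W(\widehat x)+9\eta\}.$$
This is a convex body. By Lemma 4, it contains every minimizer of $g_{\widehat x}$ over $\mathcal P$, and $g_{\widehat x}\le W(\widehat x)+18\eta$ on it.

Lemma 5 finds an $\epsilon/2$-minimizer $\bar q$ in $O(\log(2\eta/\epsilon))=O(\eta/\epsilon)$ interactions. Over all requests, this costs $O(m\eta/\epsilon)=O(\Psi(m)/\epsilon)$.

Estimate each $V(\bar q)$ with one shared copy of LearnSurplus$(m,\epsilon/2)$, and add $\bar q^T\widehat x$. The answer is within $\epsilon$ of $W(\widehat x)$. The additional cost is $O(m+\Psi(m)/\epsilon)$, and $m\le m\eta/\epsilon$. ∎

### 3.2 Analysis

We now show that Theorem 6 is optimal.

**Buyers that are hard to distinguish:** Let $\kappa=\delta/2$, and consider the quadratic utility
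$$U_0(x)=(p^0)^Tx+\kappa\sum_{i=1}^nx_i(1-x_i).$$
Write $x_0^*(p)$ for this buyer's purchase, with the tie-breaking term included.

Let $D\subseteq\mathbb R^n$ be an open set with $x_0^*(p_1)\notin D$, and let $D^c=[0,1]^n\setminus D$. For $Y\subseteq[0,1]^n$, a *chain from $x$* is a sequence $y_0=x,y_1,\dots,y_k$ with $k\geq1$, $y_1,\dots,y_{k-1}\in Y$ and $y_k\in D^c$. Define
$$w_{D,Y}(x)=\inf_{\text{chains from }x}\;\sum_{i=1}^k\|y_i-y_{i-1}\|^2,\qquad U_{D,Y}=U_0+\kappa\, w_{D,Y}.$$
The function $w=w_{D,Y}$ is non-negative and vanishes on $D^c$. Separating the first step of a chain gives
$$w(x)=\inf_{y\in Y\cup D^c}\big\{w(y)+\|x-y\|^2\big\}.\tag{4}$$
Taking $D=\emptyset$ recovers $U_0$.

**Lemma 7.** *The buyer with utility $U_{D,Y}$ has the following properties.*

*(a) The utility is concave, non-negative, non-decreasing and Lipschitz.*

*(b) If $x_0^*(p)\in Y\cup D^c$, the buyer purchases $x_0^*(p)$ at $p$. The reference surplus $V(p_1)$ is the same as for $U_0$.*

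*(c) If $x\in C$ and $\min_ix_i\ge4/(\kappa\mu)^2$, then $W(x)=U_0(x)+r(x)+\kappa w(x)$.*

*Proof.* (a) The function $x\mapsto U_0(x)+\kappa\|x-y\|^2$ is affine. Its slope is $p^0+\kappa(\mathbf 1-2y)$, which lies in $p^0+[-\kappa,\kappa]^n\subseteq\mathbb R^n_+$. By (4), $U_{D,Y}$ is an infimum of affine functions with such slopes. Also $U_{D,Y}\ge U_0\ge0$.

(b) Let $f(x)=U_0(x)+r(x)-p^Tx$ and $y=x_0^*(p)$. Since $f+\kappa\|\cdot\|^2$ is concave and $y$ maximizes $f$ on $C$,
$$f(x)\le f(y)-\kappa\|x-y\|^2\qquad(x\in C).$$
By (4), $w(x)\le w(y)+\|x-y\|^2$. Hence $y$ also maximizes $f+\kappa w$. For $p=p_1$ we have $w(y)=0$, so the maximum is unchanged.

(c) Take a sequence of the affine functions in (a) whose values at $x$ tend to the infimum. A limit point of their slopes is a supergradient of $U_{D,Y}$ at $x$, and it lies in $p^0+[-\kappa,\kappa]^n$. Each coordinate of $\nabla r(x)$ equals $2/(\mu\sqrt{x_i})\in[0,\kappa]$. The sum of these two vectors is a price in $\mathcal P$ that induces $x$. ∎

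**How much a set of purchases leaves undetermined:** Lemma 7 turns the lower bound into a question about placing $N$ points so that all requested bundles have cheap chains.

**Theorem 8** (Main Supporting Result)**.** *Let $D\subseteq[0,1]^n$ be an open cube of side $\rho$. Divide it into $2^{Jn}$ equal cubes, and let $G$ be the set of their centers. If $|Y|\le N$, then*
$$\frac1{|G|}\sum_{x\in G}w_{D,Y}(x)\;\ge\;\frac{c_n\rho^2S_J^2}{N+2^{Jn}},\qquad c_n=\frac1{196(n+1)^2}.$$

*Proof.* Write $w=w_{D,Y}$. Since $Y$ is finite and $D^c$ is compact, each $u\in G\cup(Y\cap D)$ has a cheapest chain without repeated points. Let $s(u)\ne u$ be the next point of that chain. Then
$$w(u)=\|u-s(u)\|^2+w(s(u)).$$
Call the segments $[u,s(u)]$ *edges*. There are at most $N+2^{Jn}$ of them. Since $w$ strictly decreases along edges, following them from $x\in G$ gives a *route* that ends in $D^c$.

Let $\ell_e$ be the length of edge $e$, and let $\nu_e$ be the fraction of routes that use it. By the Cauchy–Schwarz inequality,
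$$\frac1{|G|}\sum_{x\in G}w(x)=\sum_e\nu_e\ell_e^2\;\ge\;\frac{\big(\sum_e\ell_e\sqrt{\nu_e}\big)^2}{N+2^{Jn}}.\tag{5}$$

Fix $0\le j\le J$, and let $Q$ be one of the $2^{jn}$ open dyadic subcubes of side $\rho2^{-j}$. The route from $x\in G\cap Q$ has length at least $\operatorname{dist}(x,\partial Q)$ inside $Q$. The average of this distance over all of $Q$ is
$$\rho2^{-j}\int_0^{1/2}(1-2t)^n\,dt=\frac{\rho2^{-j}}{2n+2}.$$
The distance is concave on $Q$. Applying Jensen's inequality in each of the smallest cubes shows that its average over $G\cap Q$ is at least as large.

The fraction of all routes that start in $Q$ and use $e$ is at most $\min(\nu_e,2^{-jn})$. Therefore
$$\sum_e\operatorname{length}(e\cap Q)\min(\nu_e,2^{-jn})\;\ge\;2^{-jn}\,\frac{\rho2^{-j}}{2n+2}.$$
Sum over the disjoint cubes $Q$ and multiply by $2^{jn/2}$. This gives
$$\sum_e\ell_e\min\big(\nu_e2^{jn/2},\,2^{-jn/2}\big)\;\ge\;\frac{\rho\,2^{j(n-2)/2}}{2n+2}.\tag{6}$$

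For a fixed edge, the minimum in (6) is at most $\sqrt{\nu_e}$. As $j$ grows, it first increases and then decreases geometrically, by a factor $2^{n/2}\ge\sqrt2$ per step. Its sum over $j$ is thus at most $2\sqrt{\nu_e}/(1-2^{-1/2})\le7\sqrt{\nu_e}$. Summing (6) over $j$ yields
$$\sum_e\ell_e\sqrt{\nu_e}\ge\frac{\rho S_J}{14(n+1)}.$$
Substituting this in (5) proves the theorem. ∎

**Theorem 9** (Main Result)**.** *Fix $n$, a realistic price set $\mathcal P$, and a feasible set $C$ with non-empty interior. There are $\epsilon_0,\mu_0>0$ such that, for $\epsilon\le\epsilon_0$, $\mu\ge\mu_0$ and $1\le m\le\infty$, the optimal number of interactions for a deterministic seller to value $m$ bundles is*
$$\Theta\!\left(\frac{\Psi(\min(m,\epsilon^{-n/2}))}{\epsilon}\right).$$
*The constants do not depend on $m$, $\epsilon$ or $\mu$. The lower bound holds even if $\mu$ is known.*

*Proof.* The upper bound is Theorem 6. For the lower bound, fix two disjoint closed cubes of a common side $\sigma$ in $C\cap(0,1)^n$. Choose $\mu_0$ so that Lemma 7(c) applies throughout both. Let $D_0$ be the interior of one that does not contain $x_0^*(p_1)$.

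Put $b=\kappa c_n\sigma^2/4$ and assume $\epsilon\le b$. Let $J$ be the largest integer with $2^{Jn}\le m$ and $4^J\le b/\epsilon$. Request the bundles in the grid $G\subset D_0$ of Theorem 8.

Run the seller against $U_0$. Suppose it uses $N$ interactions, and let $Y$ be the set of purchased bundles. By Lemma 7(b), the run against $U_{D_0,Y}$ is identical. The answers must be accurate for both buyers, so Lemma 7(c) gives $\kappa w_{D_0,Y}\le2\epsilon$ on $G$. Theorem 8 then gives
$$N+2^{Jn}\ge2bS_J^2/\epsilon .$$
Since $2^{Jn}=4^J2^{J(n-2)}\le bS_J^2/\epsilon$, we obtain $N\ge bS_J^2/\epsilon$. Finally, $S_J^2=\Psi(2^{Jn})$, and $2^{Jn}$ is within a constant factor of $\min(m,\epsilon^{-n/2})$. ∎

For two goods, Lemma 4 shows that $O(1/\epsilon)$ interactions would suffice if the buyer also reported the surplus. The factor $\log^2(1/\epsilon)$ is therefore caused by observing only purchases.

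**Randomized sellers:** The last proof chooses the second buyer after seeing the seller's prices, which is not possible against a randomized seller. We instead guess the purchases independently in many small blocks. If the blocks are small enough, some guess is likely to be right.

**Theorem 10.** *In the setting of Theorem 9, with $\epsilon$ sufficiently small, the optimal number of interactions for a randomized seller to value all bundles is $\Theta(\epsilon^{-1}(\log\log(1/\epsilon))^2)$ if $n=2$, and $\Theta(\epsilon^{-n/2})$ if $n\ge3$.*

*Proof.* The upper bounds are in Theorem 6. For the lower bounds, take $D_0$ and $\sigma$ as above. For an integer $J\ge0$ to be chosen, put
$$N_0=\lceil4^JS_J^2\rceil,\qquad \rho=6\cdot2^J\sqrt{\frac{\epsilon}{\kappa c_n}},\qquad h^2=\frac{3\epsilon}{8\kappa(N_0+1)}.$$
Place $M=\lfloor\sigma/\rho\rfloor^n$ disjoint open cubes $B_1,\dots,B_M$ of side $\rho$ in $D_0$, and call them *blocks*. Divide the closure of each block into
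$$T=\lceil\sqrt n\,\rho/h\rceil^n=O\big((4^JN_0)^{n/2}\big)$$
equal closed cubes, called *tiles*. Each tile has diameter at most $h$.

*Step 1: a finite family of guesses suffices.* Let $B$ be a block, and let $X\subset B$ have at most $N_0$ points. For each point of $X$ choose a tile containing it, and let $X^+$ be the union of these tiles. We claim that
$$\kappa\, w_{B,X^+}(x)\ge3\epsilon\quad\text{for some }x\in B.\tag{7}$$
We have $2^{Jn}\le N_0\le2\cdot4^JS_J^2$. Theorem 8 therefore gives a point $x\in B$ with
$$w_{B,X}(x)\ge c_n\rho^24^{-J}/4=9\epsilon/\kappa.$$

Take any chain from $x$ through $X^+$. Move each intermediate point to a point of $X$ within distance $h$, and then erase loops. The result is a chain through $X$ with at most $N_0+1$ steps, each coming from a different original step. A step of original length $\ell$ now has squared length at most $(\ell+2h)^2\le2\ell^2+8h^2$. Hence
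$$w_{B,X}(x)\le2w_{B,X^+}(x)+3\epsilon/\kappa,$$
which proves (7).

*Step 2: a random buyer.* Choose sets $Y_1,\dots,Y_M$ independently. With probability $1/2$, let $Y_i=\overline{B_i}$. Otherwise, let $Y_i$ be the union of a uniformly random set of tiles of $B_i$. Every union of tiles has probability at least $2^{-T-1}$. If $Y_i=\overline{B_i}$, then $w_{B_i,Y_i}=0$, because chains can use arbitrarily short steps.

The buyer is $U_{D,Y}$ with $D=\bigcup_iB_i$ and $Y=\bigcup_iY_i$. A chain starting in $B_i$ can be stopped where it first crosses $\partial B_i\subseteq D^c$, at no extra cost. Thus $w_{D,Y}=w_{B_i,Y_i}$ on $B_i$. By Lemma 7(c), the values on $B_i$ depend only on $Y_i$.

*Step 3: each interaction concerns one block.* Say that $p$ *probes* $B_i$ if $x_0^*(p)\in B_i$. A price that probes no block receives the response $x_0^*(p)$, by Lemma 7(b).

Suppose $p$ probes $B_i$, and let $x'$ be the response of the buyer $U_{B_i,Y_i}$. That buyer's objective agrees with the quadratic buyer's outside $B_i$, and is at least as large inside $B_i$. Since the unique maximizer $x_0^*(p)$ lies in $B_i$, so does $x'$. As $B_i$ is open, $x'$ is a local maximizer for the buyer $U_{D,Y}$. By concavity it is the global maximizer. The response to $p$ therefore depends only on $Y_i$.

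Consequently, for a deterministic seller, the event of seeing a given transcript is an intersection of separate conditions on $Y_1,\dots,Y_M$. These sets remain independent conditionally on the transcript.

*Step 4: the probability of success.* Consider a deterministic seller that uses at most $MN_0/8$ interactions. Call a block *quiet* if it is probed at most $N_0$ times and each probe $p$ receives the response $x_0^*(p)$. The transcript determines which blocks are quiet.

At most $M/8$ blocks are probed more than $N_0$ times. By Hoeffding's inequality, at least $M/4$ blocks have $Y_i=\overline{B_i}$, except with probability $e^{-M/8}$. Outside that event, at least $M/8$ blocks are quiet.

Fix a transcript and a quiet block $B_i$, and let $X$ be the set of responses to its probes. By Lemma 7(b), both $Y_i=\overline{B_i}$ and $Y_i=X^+$ are consistent with the transcript. Each has conditional probability at least $2^{-T-1}$. By (7), the seller's output cannot be accurate on $B_i$ for both. Conditional independence now gives
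$$\Pr[\text{success}]\le e^{-M/8}+\exp\big(-2^{-T-4}M\big).\tag{8}$$
Averaging over the seller's coins gives the same bound for randomized sellers. Whenever the bound is below $2/3$, more than $MN_0/8$ interactions are necessary.

*Step 5: choosing $J$.* For $n\ge3$, take $J=0$. Then $N_0=1$, $T=O(1)$ and $M=\Theta(\epsilon^{-n/2})$, so the bound (8) tends to zero with $\epsilon$.

For $n=2$, take $J=\lfloor\frac15\log_2\ln(1/\epsilon)\rfloor$. Then
$$N_0=4^J(J+1)^2,\qquad M=\Theta(4^{-J}/\epsilon),\qquad T=O\big(16^J(J+1)^2\big)=o(\ln(1/\epsilon)).$$
Thus $2^{-T}M\to\infty$, and the bound (8) again tends to zero. In this case $MN_0=\Theta((J+1)^2/\epsilon)$, as required. ∎

The utilities in this proof are linear combinations of $U_0$ and the $M2^T=\epsilon^{-n/2-o(1)}$ known functions $w_{B_i,Y_i}$. The lower bound therefore also holds for a model with known nonlinearities and that many unknown coefficients.

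**Many goods:** The constants in Theorem 9 depend on $n$. When $n$ is large compared with $\log m$, the same buyers give a bound with absolute constants.

**Proposition 11.** *Let $C=[0,1]^n$, $\delta_i=\delta$ for all $i$, $\mu\ge8/\delta$ and $m+1\le e^{n/8}$. There is a list of $m$ bundles for which every deterministic seller needs at least*
$$m\left(\frac{n\delta}{256\,\epsilon}-1\right)$$
*interactions. Every list can be valued with at most $m\big(4n\delta/\epsilon+3n\ln(1+4n\delta/\epsilon)+3\big)$ interactions.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of $\{1/4,3/4\}^n$. A greedy choice therefore gives $m+1$ points of this set that pairwise differ in more than $n/4$ coordinates. The open Euclidean balls of radius $\sqrt n/8$ around them are disjoint. Keep $m$ balls that avoid $x_0^*(p_1)$, and request their centers.

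Run the seller against $U_0$. Let $D$ be one of these balls, and let $Y$ be the set of purchases inside it. A chain without repeated points from the center has at most $|Y|+1$ steps and total length at least $\sqrt n/8$. Hence $w_{D,Y}\ge n/(64(|Y|+1))$ at the center.

Since $\kappa\mu\ge4$, Lemma 7(c) applies at the center. As in Theorem 9, $\kappa w_{D,Y}\le2\epsilon$ there. This gives $|Y|+1\ge n\delta/(256\epsilon)$, and we sum over the balls.

For the upper bound, treat each bundle separately. Apply Lemma 5 with $K=\mathcal P$, $\omega=2n\delta$ and $\alpha=\epsilon/2$. Then post $p_1$ and $\bar q$, and apply Lemma 2(a) with $A\le2n\delta$ and $\alpha=\epsilon/2$. ∎

In the notation of Saharoy and Tulabandhula, $n\delta=R\gamma_2$ for these sets. The optimal deterministic cost in this range is thus $\Theta(mR\gamma_2/\epsilon)$ as $\epsilon\to0$.

## 4 Conclusion

We determined the number of interactions needed to recover bundle values from purchases at realistic prices. With many goods, a deterministic value learning procedure must pay separately for each bundle in the worst case, as LearnValue does. With a fixed number of goods, the factor $m$ can be replaced by $\Psi(\min(m,\epsilon^{-n/2}))$ and by nothing smaller. When all bundles are to be valued, randomization reduces the overhead for two goods from $\log^2(1/\epsilon)$ to $(\log\log(1/\epsilon))^2$. For three or more goods, it saves at most a constant factor.

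**Future Work:** We have not determined the randomized complexity for a list of $m$ bundles, or the best constants as a function of $n$. Our upper bounds also assume that purchases are observed exactly. With noisy purchases, both the grouping of prices and the division of the error among levels would need to change.
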